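# STRONG CONSISTENCY OF BOOTSTRAP MOMENTS WITH ARBITRARY BOOTSTRAP SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that $X,X_1,X_2,\ldots$ are pairwise independent and identically distributed, and that $X^r$ is integrable and nondegenerate, with mean $\mu_r$. Let $p_n(\epsilon)$ be the conditional probability that the $r$th moment of a bootstrap sample of size $m(n)$ from $X_1,\ldots,X_n$ differs from $\mu_r$ by more than $\epsilon$. For every sequence $m(n)\to\infty$ and all weights $b_n\ge0$, we give a nonrandom necessary and sufficient condition for $\sum b_np_n(\epsilon)$ to converge almost surely for all $\epsilon>0$. No monotonicity or regularity is assumed. We also find all sizes and weights for which the hypothesis $E|X|^{r+\delta}<\infty$ guarantees this convergence. When $b_n=1$ and $\delta>0$, the condition is that, for some $c>0$, only $O(x^{\delta/r})$ indices $n$ satisfy $m(n)\le\min\{x,cn^{r/(r+\delta)}\}$. This corrects a theorem of Hu (1991) and gives its exact form.

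**KEY WORDS AND PHRASES.** Bootstrap moment, Irregular bootstrap sample size, Complete convergence, Pairwise independence.

**2020 AMS SUBJECT CLASSIFICATION CODES.** Primary 60F15; secondary 62G09.

## 1. INTRODUCTION

Fix a positive integer $r$. Consider pairwise independent, identically distributed real random variables $X,X_1,X_2,\ldots$ with $E|X|^r<\infty$, and put $\mu_r=EX^r$. Let $m(n)$ be positive integers tending to infinity. Given the data, the bootstrap sample $X_{n1},\ldots,X_{nm(n)}$ is obtained by $m(n)$ independent uniform draws from the list $X_1,\ldots,X_n$. We write $P^*$ and $E^*$ for probability and expectation given the data, and set

$$\mu^*_{n;r}=\frac1{m(n)}\sum_{j=1}^{m(n)}X_{nj}^r,\qquad p_n(\epsilon)=P^*\big(|\mu^*_{n;r}-\mu_r|>\epsilon\big). \tag{1.1}$$

For given numbers $b_n\ge0$, we ask when it is true that, with probability 1,

$$\sum_{n=1}^\infty b_n\,p_n(\epsilon)<\infty\quad\text{for every }\epsilon>0. \tag{1.2}$$

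For $b_n=1$ this is conditional complete convergence. By the Borel–Cantelli lemmas, it implies $\mu^*_{n;r}\to\mu_r$ almost surely under any joint distribution of the successive bootstrap samples. It is equivalent to that convergence when the samples are conditionally independent. Integer weights correspond in the same way to drawing $b_n$ bootstrap samples at stage $n$, and general weights measure rates of convergence.

Weak consistency of the mean for Efron's bootstrap [1] is due to Bickel and Freedman [2], and the first strong law to Athreya [3]. For independent data, Hu [4] asserted strong consistency when $E|X|^{r+\delta}<\infty$, $0<\delta\le r$, and $\liminf m(n)n^{-\beta}>0$ for some $\beta>(r-\delta)/(r+\delta)$. His argument goes through (1.2) with $b_n=1$. That exponent is too small, as Remark 1 explains.

Other strong laws were given by Csörgő [5] and Mikosch [6]. Arenal-Gutiérrez, Matrán and Cuesta-Albertos [7] allowed pairwise independent data. Their theorem gives strong consistency if $E|X|^{r+\delta}<\infty$, $\delta\ge0$, and $n^{r/(r+\delta)}\log n=o(m(n))$, and it remains in use in this form [8]. Complete convergence and its rates are studied in [9], [10] and [11]. The closest earlier work is that of Csörgő and Wu [12], who obtained necessary conditions and characterized complete convergence through moment conditions tied to the bootstrap sample size. See [13] for a survey. For ordinary sample means along subsequences, the analogous question was treated by Asmussen and Kurtz [14] and Gut [15].

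To our knowledge, no criterion covering all sequences $m(n)$ and all distributions has been published, even for $b_n=1$. Theorem 2.1 gives one for integrable, nondegenerate $X^r$ and arbitrary weights. It consists of a moment condition and a series condition on the tail of $X$. Neither can be omitted, and for irregular $m(n)$ the series condition can fail when the moment condition holds and $X$ has moments of all orders. Theorem 2.2 and its corollaries determine exactly which sizes and weights are permitted by the hypothesis $E|X|^{r+\delta}<\infty$, for each $\delta\ge0$. The proofs are elementary. The upper bound uses truncation followed by an exponential Markov inequality, as in Fuk and Nagaev [16].

## 2. RESULTS AND PROOFS

Put

$$Y=1+|X|^r,\qquad T(x)=P(Y\ge x),\qquad \tau(x)=\min\{\tfrac12,\,xT(x)\}.$$

For $x>0$ define

$$h_n(x)=\Big(\frac yn\Big)^{m(n)/y},\quad\text{where } y=\min\{x,m(n),n\},$$

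and

$$\Psi(x)=\inf_{N=0,1,2,\ldots}\Big\{N+\sum_{n>N}n\,b_n\,h_n(x)\Big\}\in[0,\infty].$$

Note that $h_n(x)\le y/n$. Both $h_n$ and $\Psi$ are nondecreasing, because $y^{-1}\log(n/y)$ decreases on $(0,n]$. They do not depend on the distribution of $X$. Finally, let

$$D_n(\epsilon)=\sup\big\{\tau(x)^{\epsilon m(n)/x}:\ 1\le x\le\epsilon m(n),\ nT(x)\ge1\big\},$$

with $\sup\emptyset=0$. We call the points $x$ in this supremum *admissible*.

**THEOREM 2.1.** *Let $X,X_1,X_2,\ldots$ be pairwise independent and identically distributed, with $X^r$ integrable and nondegenerate. Let $m(n)\to\infty$ and $b_n\ge0$ be arbitrary. Then (1.2) holds with probability 1 if and only if, for every $0<\epsilon\le1/5$,*

$$E\,\Psi(Y/\epsilon)<\infty \tag{A}$$

*and*

$$\sum_{n=1}^\infty b_nD_n(\epsilon)<\infty. \tag{B}$$

*If the $X_i$ are independent and this criterion fails, then for some $\epsilon>0$ the series in (1.2) diverges with probability 1.*

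Condition (A) controls deviations caused by drawing one large observation, possibly many times. Condition (B) controls deviations caused by drawing too often from a part of the tail that is well represented in the data.

**THEOREM 2.2.** *Let $m(n)\to\infty$, $b_n\ge0$, $\delta\ge0$ and $\theta=(r+\delta)/r$. The following are equivalent.*

*(a) Property (1.2) holds with probability 1 for every independent, identically distributed sequence with $E|X|^{r+\delta}<\infty$.*

*(b) $\Psi(x)=O(x^\theta)$ as $x\to\infty$.*

*(c) For some $0<c<1$, the numbers $v_n=\min\{m(n),cn^{1/\theta}\}$ satisfy*

$$\sum_{n:\,v_n\le x}n\,b_n\Big(\frac{v_n}n\Big)^{m(n)/v_n}=O(x^\theta)\quad\text{as }x\to\infty.$$

*When they hold, (a) is also true for pairwise independent, identically distributed sequences.*

We write $m=m(n)$, $\mu=\mu_r$, $Z=X^r$, $Z_j^*=X_{nj}^r$, $Y_j^*=1+|Z_j^*|$ and $Y_i=1+|X_i|^r$. We also put

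$$T_n(x)=\frac1n\sum_{i=1}^nI[Y_i\ge x],\qquad M_n=\max_{i\le n}Y_i,\qquad H_n(\epsilon)=\sum_{i=1}^nh_n(Y_i/\epsilon).$$

"Eventually" means with probability 1, for all $n$ beyond some random index. Since $EY<\infty$, the first Borel–Cantelli lemma gives $M_n/n\to0$ almost surely. We use three published results.

* The strong law of large numbers holds for integrable, pairwise independent, identically distributed variables (Etemadi [17]).
* The average $U$ of $m$ independent variables with values in $[-K,K]$ satisfies $P(|U-EU|\ge t)\le2\exp\{-mt^2/(2K^2)\}$ for $t>0$ (Hoeffding [18]).
* Two events that are coordinatewise increasing in finitely many independent real variables are nonnegatively correlated (Harris's inequality; see [19]).

Three lemmas precede the proofs of the theorems. The first identifies the meaning of (A).

**LEMMA 2.3.** *For each $\epsilon>0$, $\sum b_nH_n(\epsilon)<\infty$ almost surely if and only if $E\Psi(Y/\epsilon)<\infty$.*

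PROOF. Let $g_i(x)=\sum_{n\ge i}b_nh_n(x)$, so that the series equals $\sum_ig_i(Y_i/\epsilon)$. Since $g_i(x)$ is nonincreasing in $i$,

$$\Phi(x):=\sum_{i=1}^\infty\min\{1,g_i(x)\}=\inf_N\Big\{N+\sum_{i>N}g_i(x)\Big\}=\inf_N\Big\{N+\sum_{n>N}(n-N)b_nh_n(x)\Big\}.$$

Hence $\Phi\le\Psi$. Also $\Psi\le2\Phi$, as we see by using $2N$ in the definition of $\Psi$ and noting that $n\le2(n-N)$ for $n>2N$.

The variables $\xi_i=\min\{1,g_i(Y_i/\epsilon)\}$ are pairwise independent, and $\sum E\xi_i=E\Phi(Y/\epsilon)$. If this is finite, then $\sum\xi_i<\infty$ almost surely, so $g_i(Y_i/\epsilon)=\xi_i$ for all large $i$. Each of the remaining terms is almost surely finite, because $g_i(x)=\infty$ for one $i$ forces $\Phi(x)=\infty$.

Suppose instead that $\sum E\xi_i=\infty$. The variance of $\xi_1+\cdots+\xi_k$ is at most its mean. By Chebyshev's inequality these sums tend to infinity in probability, and hence almost surely by monotonicity. ∎

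**LEMMA 2.4.** *Eventually, for all $1\le x\le n$,*

$$xT_n(x)\le8\max\{zT(z),\,(z/n)^{1/3}\},$$

*where $z$ is the power of 2 with $z\le x<2z$.*

PROOF. For $0\le j\le l$ let $N_{jl}=\#\{i\le2^l:Y_i\ge2^j\}$. Its mean is $2^lT(2^j)$, and its variance is no larger. Thus

$$P\big(N_{jl}>2^lT(2^j)+2^{2(l-j)/3}\big)\le2^jT(2^j)\,2^{-(l-j)/3}.$$

These bounds are summable over all pairs $(j,l)$, since $EY<\infty$. Almost surely, therefore, none of these events occurs once $l$ is large. For such $l$, with $2^{l-1}<n\le2^l$ and $z=2^j$, we have

$$nT_n(x)\le N_{jl}\le2nT(z)+(2n/z)^{2/3}.$$

Multiplying by $x/n<2z/n$ gives the result. ∎

The last lemma shows that positive and negative extremes cannot help by cancelling each other. Let

$$R_n(K)=\frac1m\sum_{j=1}^m(|Z_j^*|-K)^+.$$

**LEMMA 2.5.** *(i) If $\eta>0$, $K\ge1$ and $E(|Z|-K)^+<\eta/8$, then eventually*

$$p_n(2\eta)\le P^*(R_n(K)>\eta)+2\exp\{-m\eta^2/(32K^2)\}, \tag{2.1}$$

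$$P^*(R_n(K)>4\eta)\le2p_n(\eta). \tag{2.2}$$

*(ii) If $Z$ is nondegenerate and (1.2) holds with probability 1, then*

$$\sum_{n=1}^\infty b_ne^{-\alpha m(n)}<\infty\quad\text{for every }\alpha>0. \tag{2.3}$$

PROOF. (i) Let $U$ be the average of the variables $\max\{-K,\min\{Z_j^*,K\}\}$, and let $R^\pm=m^{-1}\sum_j(\pm Z_j^*-K)^+$. Then

$$\mu^*_{n;r}=U+R^+-R^-,\qquad R_n(K)=R^++R^-.$$

By the strong law, eventually $|E^*U-\mu|<\eta/4$ and $E^*R_n(K)<\eta/8$. Hoeffding's inequality gives

$$P^*(|U-\mu|>\eta/2)\le2\exp\{-m\eta^2/(32K^2)\},$$

which proves (2.1). Markov's inequality gives $P^*(R_n(K)>\eta/2)\le1/4$. As $m\to\infty$, eventually

$$P^*\big(|U-\mu|\le\eta/2,\ R_n(K)\le\eta/2\big)\ge\tfrac12. \tag{2.4}$$

Now $U-R^-=m^{-1}\sum_j\min\{Z_j^*,K\}$. The events $\{U-R^-\ge\mu-\eta\}$ and $\{R^+>2\eta\}$ are therefore both increasing in $Z_1^*,\ldots,Z_m^*$. By Harris's inequality and (2.4),

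$$P^*(\mu^*_{n;r}>\mu+\eta)\ge\tfrac12P^*(R^+>2\eta).$$

Adding the corresponding inequality for $-Z$ proves (2.2).

(ii) Choose $\kappa>0$ and $0<\rho<1$ with $P(Z>\mu+\kappa)>\rho$. Given $\alpha$, choose $0<s<1/2$ with $\rho^s\ge e^{-\alpha}$. Put $k=\lceil sm\rceil$ and $\eta=s\kappa/3$.

Eventually, $Z_1^*,\ldots,Z_k^*$ all exceed $\mu+\kappa$ with conditional probability at least $\rho^k$. Apply (2.4) to the other $m-k$ draws, whose number tends to infinity. Their average is at least $\mu-\eta$ with conditional probability at least $1/2$. These two events are conditionally independent, and together they imply $\mu^*_{n;r}-\mu>2\eta$. Hence eventually $p_n(\eta)\ge\frac12\rho\,e^{-\alpha m}$, and (2.3) follows. ∎

PROOF OF THEOREM 2.1. *Sufficiency.* Assume (A) and (B) for all $0<\epsilon\le1/5$. The point $x=1$ is admissible for large $n$, so $D_n(\epsilon)\ge2^{-\epsilon m}$. Thus (2.3) holds.

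Fix $0<\eta\le1$, and put $\epsilon=\eta/48$ and $\gamma=\eta^2/64$. Choose $K\ge1$ with $E(YI[Y\ge K])<\gamma$. Then Lemma 2.5(i) applies. Eventually we have $\epsilon m>K$, $M_n<\epsilon n$, the bound of Lemma 2.4 and, by the strong law,

$$\sup_{x\ge K}xT_n(x)\le\gamma,\qquad\int_K^\infty T_n(x)\,dx\le\gamma. \tag{2.5}$$

Fix such an $n$, and let $\Delta=\max\{D_n(\epsilon),h_n(M_n/\epsilon)\}$. Then $0<\Delta<1$. We claim that

$$xT_n(x)\le\Delta^{x/(6\epsilon m)},\qquad K\le x\le\epsilon m. \tag{2.6}$$

We may assume $x\le M_n$, since otherwise $T_n(x)=0$. Lemma 2.4, (2.5) and $8\gamma\le1$ give

$$(xT_n(x))^2\le\max\{zT(z),(z/n)^{1/3}\}.$$

If the first entry is the larger, then $nT(z)\ge(n/z)^{2/3}\ge1$, so $z$ is admissible. Since also $(xT_n(x))^2\le1/2$, we obtain

$$(xT_n(x))^2\le\tau(z)\le\Delta^{z/(\epsilon m)}\le\Delta^{x/(2\epsilon m)}.$$

Otherwise, since $x/\epsilon\le\min\{m,n\}$ and $x\le M_n$,

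$$(xT_n(x))^6\le\frac x{\epsilon n}=h_n(x/\epsilon)^{x/(\epsilon m)}\le\Delta^{x/(\epsilon m)}.$$

In both cases (2.6) follows.

Define $t>0$ by $e^{-24t\epsilon m}=\Delta$. Then (2.6) reads $xT_n(x)\le e^{-4tx}$. Taking the geometric mean with (2.5) gives $xT_n(x)\le\sqrt\gamma\,e^{-2tx}$ on $[K,\epsilon m]$. Let $V_j=(\min\{Y_j^*,\epsilon m\}-K)^+$. Splitting the following integral at $x=1/t$, we find

$$\begin{aligned}E^*e^{tV_1}&=1+t\int_K^{\epsilon m}e^{t(x-K)}T_n(x)\,dx\\&\le1+t\Big(e\gamma+\sqrt\gamma\int_{1/t}^\infty\frac{e^{-tx}}x\,dx\Big)\le1+4t\sqrt\gamma\le e^{t\eta/2}.\end{aligned}$$

Markov's inequality now yields

$$P^*\Big(\sum_{j=1}^mV_j>\eta m\Big)\le e^{-t\eta m/2}=\Delta\le D_n(\epsilon)+H_n(\epsilon).$$

If $i\le n$ and $Y_i\ge\epsilon m$, then $m\le Y_i/\epsilon<n$, so $h_n(Y_i/\epsilon)=m/n$. Consequently

$$P^*\big(\max_jY_j^*\ge\epsilon m\big)\le mT_n(\epsilon m)\le H_n(\epsilon).$$

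Outside this last event, $mR_n(K)\le\sum_jV_j$. By (2.1), eventually

$$p_n(2\eta)\le2H_n(\epsilon)+D_n(\epsilon)+2\exp\{-m\eta^2/(32K^2)\}.$$

Lemma 2.3, (B) and (2.3) show that $\sum b_np_n(2\eta)<\infty$ almost surely. Taking $\eta=1,\frac12,\frac13,\ldots$ proves (1.2). Nondegeneracy was not used in this part.

*Necessity.* We first record a bound for a binomial variable $B$ with parameters $m$ and $q$. If $x\ge1$ and $k$ is an integer with $1\le k\le m/(5x)$, then

$$P(B\ge k)\ge(1-e^{-4xq})^k\ge\big(\min\{\tfrac12,2xq\}\big)^k. \tag{2.7}$$

To see this, form $k$ disjoint groups of $\lfloor m/k\rfloor\ge4x$ trials and require a success in each. Then use $1-e^{-2s}\ge\min\{1/2,s\}$ for $s\ge0$.

Assume that (1.2) holds with probability 1, and fix $0<\epsilon\le1/5$. Choose $K$ as in Lemma 2.5(i) for $\eta=\epsilon/100$. Put

$$L=2K+2,\qquad q_n=P^*(R_n(K)\ge\epsilon/20).$$

By Lemma 2.5, (2.3) holds and

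$$\sum b_nq_n<\infty\quad\text{almost surely}. \tag{2.8}$$

Note that each draw with $Y_j^*\ge L$ contributes at least $Y_j^*/2$ to $mR_n(K)$.

We prove (A) first. Eventually $M_n\le\epsilon n/2$. Then, for $i\le n$, the number $y_i=\min\{Y_i/\epsilon,m\}$ lies in $[1,n/2]$, and $h_n(Y_i/\epsilon)=(y_i/n)^{m/y_i}$. Let $W_i$ count the draws of the index $i$, and put

$$k_i=\lceil m/(10y_i)\rceil,\qquad A_i=\{W_i\ge k_i\}.$$

If $m\le10y_i$, then $k_i=1$ and $P^*(A_i)\ge1-e^{-y_i/n}\ge y_i/(2n)$. Otherwise $k_i\le m/(5y_i)$, and (2.7) gives $P^*(A_i)\ge(y_i/n)^{k_i}$. In either case,

$$h_n(Y_i/\epsilon)\le2P^*(A_i). \tag{2.9}$$

Let $S$ be the number of $i\le n$ such that $Y_i\ge L$ and $A_i$ occurs, and let $s=E^*S$. By Markov's inequality and the strong law, eventually

$$s\le\sum_{i=1}^n\frac m{nk_i}\le\frac{10}{\epsilon n}\sum_{i=1}^nY_i\le C:=\frac{20EY}\epsilon.$$

For $i\ne j$, given $W_i=w$, the count $W_j$ is binomial with parameters $m-w$ and $1/(n-1)$. This distribution decreases stochastically in $w$, so $P^*(A_i\cap A_j)\le P^*(A_i)P^*(A_j)$. Thus $E^*S^2\le s+s^2$, and the Cauchy–Schwarz inequality gives $P^*(S\ge1)\ge s/(1+C)$.

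If $Y_i\ge L$ and $A_i$ occurs, then $R_n(K)\ge k_iY_i/(2m)\ge\epsilon/20$. Therefore $s\le(1+C)q_n$. By (2.9), the indices with $Y_i\ge L$ contribute at most $2(1+C)q_n$ to $H_n(\epsilon)$. For large $n$, the other indices contribute at most

$$nh_n(L/\epsilon)=\frac L\epsilon\Big(\frac L{\epsilon n}\Big)^{\epsilon m/L-1}\le\frac L\epsilon\,e^{1-\epsilon m/L}.$$

Now (2.3), (2.8) and Lemma 2.3 give (A).

To prove (B), let $D_n'$ be the supremum defining $D_n(\epsilon)$, restricted to $x\ge L$. Since $D_n(\epsilon)\le D_n'+2^{-\epsilon m/L}$, it is enough by (2.3) to show that $\sum b_nD_n'<\infty$. Discard the indices with $D_n'=0$. For each remaining $n$, choose a nonrandom admissible $x_n\ge L$ with

$$\tau(x_n)^{\epsilon m/x_n}\ge D_n'/2,$$

and let $G_n=\{T_n(x_n)\ge T(x_n)/2\}$. The count $nT_n(x_n)$ has mean $\nu\ge1$ and variance at most $\nu$. The Paley–Zygmund inequality gives

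$$P(G_n)\ge\frac{\nu^2}{4(\nu+\nu^2)}\ge\frac18.$$

Take $k=\lfloor\epsilon m/x_n\rfloor\ge1$, so that $\epsilon m/(2x_n)\le k\le m/(5x_n)$. If at least $k$ draws satisfy $Y_j^*\ge x_n$, then $R_n(K)\ge\epsilon/4$. Hence on $G_n$, by (2.7),

$$q_n\ge\tau(x_n)^k\ge D_n'/2.$$

By (2.8), $Q=\sum b_nD_n'I[G_n]$ is almost surely finite. Choose $u$ with $P(Q\le u)\ge15/16$. Then $P(G_n\cap\{Q\le u\})\ge1/16$ for each $n$, and so

$$u\ge E\big(QI[Q\le u]\big)\ge\frac1{16}\sum b_nD_n'.$$

This proves (B).

Finally, a finite permutation of the data changes only finitely many terms of $\sum b_np_n(\epsilon)$. For independent data, the Hewitt–Savage law shows that this series converges with probability 0 or 1. If the criterion fails, the probability must be 0 for some $\epsilon\in\{1,\frac12,\frac13,\ldots\}$. ∎

PROOF OF THEOREM 2.2. For any $0<c<1$ we have $v_n\to\infty$ and $v_n\le\min\{m,cn\}$. Hence

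$$h_n(v_n)=(v_n/n)^{m/v_n}\le c.$$

Write $a_n=nb_nh_n(v_n)$ for the summand in (c).

*(a) implies (b).* If (b) fails, choose $1\le x_1<x_2<\cdots$ with $\Psi(x_j)\ge4^jx_j^\theta$. Let $X=x_j^{1/r}$ with probability $4^{-j}x_j^{-\theta}$, and let $X=0$ otherwise. Then $X^r$ is nondegenerate and $E|X|^{r+\delta}<\infty$, but $E\Psi(5Y)=\infty$. By Theorem 2.1, (a) fails.

*(b) implies (c).* Choose $C\ge1$ with $\Psi(x)<Cx^\theta$ for $x\ge1$. The definition of $\Psi$ gives

$$\sum_{n\ge Cx^\theta}nb_nh_n(x)\le Cx^\theta.$$

Take $c=\frac12C^{-1/\theta}$. If $x/2<v_n\le x$, then $n>Cx^\theta$ and $h_n(v_n)\le h_n(x)$. The sum of $a_n$ over these $n$ is therefore at most $Cx^\theta$. Summing over dyadic intervals gives (c).

*(c) implies (b).* For $x\ge1$ take $N=\lceil(x/c)^\theta\rceil$, and let $n>N$. Then $cn^{1/\theta}>x$. If $v_n\le x$, it follows that $v_n=m$ and $h_n(x)=h_n(v_n)$. If $2^sx<v_n\le2^{s+1}x$ for an integer $s\ge0$, then

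$$h_n(x)=(x/n)^{m/x}\le h_n(v_n)^{v_n/x}\le c^{2^s-1}h_n(v_n).$$

Consequently

$$\Psi(x)\le N+\sum_{v_n\le x}a_n+\sum_{s=0}^\infty c^{2^s-1}\sum_{v_n\le2^{s+1}x}a_n=O(x^\theta).$$

*(b) and (c) imply (a), for pairwise independent data.* Suppose $EY^\theta<\infty$, and fix $0<\epsilon\le1/5$. Condition (A) follows from (b). To check (B), define

$$d(u)=\sup_{1\le z\le u}\tau(z)^{u/z},\qquad d_l=\sup_{2^l\le u<2^{l+1}}d(u)\quad(l\ge0).$$

If $1\le z\le u$, $2^j\le z<2^{j+1}$ and $2^l\le u<2^{l+1}$, then $0\le j\le l$ and

$$\tau(z)^{u/z}\le\tau(z)\,2^{1-u/z}\le2^{j+2}T(2^j)\,2^{-2^{l-j-1}}.$$

It follows that

$$\sum_{l=0}^\infty2^{l(\theta-1)}d_l\le4\sum_{j=0}^\infty2^{j\theta}T(2^j)\sum_{s=0}^\infty2^{s(\theta-1)}2^{-2^{s-1}}<\infty. \tag{2.10}$$

In particular, $d(u)=o(u^{1-\theta})$.

Since $nT(\epsilon cn^{1/\theta})\to0$, all admissible points are at most $\epsilon v_n$ when $n$ is large. Thus $D_n(\epsilon)\le d(\epsilon v_n)^{m/v_n}$. If $m>v_n$ and $n$ is large, then

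$$v_n/n=c^\theta v_n^{1-\theta}\ge d(\epsilon v_n).$$

Whether $m>v_n$ or $m=v_n$, we obtain for large $n$

$$b_nD_n(\epsilon)\le b_n\,d(\epsilon v_n)\Big(\frac{v_n}n\Big)^{m/v_n-1}=\frac{d(\epsilon v_n)}{v_n}\,a_n.$$

By (c), the sum of the right side over $2^l\le\epsilon v_n<2^{l+1}$ is $O(2^{l(\theta-1)}d_l)$. So (2.10) gives (B), and the sufficiency part of Theorem 2.1 applies. ∎

For strong consistency itself, the criterion becomes a count of the indices at which the bootstrap sample is small.

**COROLLARY 2.6.** *Let $b_n=1$ and $m(n)\to\infty$.*

*(i) For $\delta>0$, statement (a) of Theorem 2.2 holds if and only if, for some $c_0>0$,*

$$\#\big\{n:\ m(n)\le\min\{x,\,c_0n^{r/(r+\delta)}\}\big\}=O(x^{\delta/r}). \tag{2.11}$$

*(ii) For $\delta=0$, it holds if and only if, for some $\lambda>0$,*

$$\sup_{x\ge1}\ \sum_{n:\ x\le\min\{m(n),n\}<2x}e^{-\lambda m(n)/n}<\infty. \tag{2.12}$$

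PROOF. (i) Assume (c). If $m\le cn^{1/\theta}$, then $a_n=v_n=m$. So only $O(x^{\theta-1})$ such indices have $x/2<m\le x$. Since $\theta-1=\delta/r>0$, dyadic summation gives (2.11) with $c_0=c$.

Conversely, assume (2.11). Choose $k$ with $k(1-1/\theta)\ge3$ and $c=c_0/k<1$. If $m>c_0n^{1/\theta}$, then $m/v_n\ge k$ and $a_n\le n^{1-k(1-1/\theta)}\le n^{-2}$. For the other indices, $a_n\le v_n$ and $m\le kv_n$. Those with $v_n\le x$ therefore contribute at most $x\cdot O((kx)^{\theta-1})$. This gives (c).

(ii) Put $u_n=\min\{m,n\}$, so that $cu_n\le v_n\le u_n$. Let $\lambda=c^{-1}\log(1/c)$, which ranges over $(0,\infty)$ as $c$ ranges over $(0,1)$. If $m\le cn$, then $a_n=u_n$ and $c\le e^{-\lambda m/n}\le1$. If $m>cn$, then $a_n=ne^{-\lambda m/n}$ and $cn\le u_n\le n$. In both cases,

$$ca_n\le u_ne^{-\lambda m/n}\le a_n.$$

Thus (c) is equivalent to $\sum_{u_n\le x}u_ne^{-\lambda m(n)/n}=O(x)$ for some $\lambda>0$. By dyadic summation, this is (2.12). ∎

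The weights also yield the best possible rate under a moment hypothesis.

**COROLLARY 2.7.** *Let $\delta>0$, and suppose that $\rho_n=m(n)n^{-r/(r+\delta)}$ is bounded away from zero. If $E|X|^{r+\delta}<\infty$, then with probability 1*

$$\sum_{n=1}^\infty n^{\lambda\rho_n}p_n(\epsilon)<\infty\quad\text{for all }\lambda>0\text{ and }\epsilon>0.$$

*If $\lambda$ is replaced by any sequence $\lambda_n\to\infty$, this fails for some independent, identically distributed sequence with $E|X|^{r+\delta}<\infty$.*

PROOF. We have $m/v_n=\max\{1,\rho_n/c\}$. For $b_n=n^{\lambda\rho_n}$ and $c$ small enough,

$$a_n\le n^{1+\lambda\rho_n-(1-1/\theta)\rho_n/c}\le n^{-2}.$$

So (c) holds, and it suffices to let $\lambda$ run through the positive integers. For $b_n=n^{\lambda_n\rho_n}$ and any $c$, we have $v_n\ge1$ and

$$a_n\ge n^{1+\lambda_n\rho_n-\max\{1,\rho_n/c\}}\ge n^2$$

for large $n$. But (c) would require $a_n=O(v_n^\theta)=O(n)$. ∎

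**REMARKS.** In these remarks $b_n=1$ and the data are independent.

**1.** For $\delta>0$ and $m(n)=\lceil n^\beta\rceil$ with $\beta>0$, condition (2.11) holds exactly when $\beta\ge r/(r+\delta)$. Thus Theorem 2.1 of [4] is false as stated when the bootstrap samples are conditionally independent. We claim no priority for this observation. The gap is in display (2.7) of [4]. The lemma applied there needs $E|X|^{q_j-1+\delta}<\infty$, and the hypothesis provides this only for $q_j=2$.

For a direct counterexample, take $r=1$, $X\ge0$, $EX^2<\infty=EX^4$ and $m(n)=\lceil n^{1/4}\rceil$. Almost surely, $X_i>(\mu+1)m(2i)$ for infinitely many $i$. For such $i$ and $i\le n\le2i$, the event that the first draw selects $X_i$ shows that $p_n(1)\ge1/n$. Hence $\sum p_n(1)=\infty$.

**2.** Corollary 2.6 permits sizes that grow arbitrarily slowly along a subsequence. Let $r=\delta=1$, and let $n_1<n_2<\cdots$ satisfy $n_k\ge k^3$. Put $m(n)=\lceil\sqrt n\,\rceil$ off this subsequence. If $m(n_k)=k$, then (1.2) holds for every distribution with finite variance, however sparse the subsequence is. If $m(n_k)=\lceil k/\log(k+1)\rceil$, it fails for some such distribution.

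**3.** Condition (B) does not imply (A). Take $r=1$, $m(n)=\lceil\sqrt n\,\rceil$ and $T(x)\sim1/(x^2\log x)$. Since $nh_n(x)\ge1$ whenever $m(n)\le x$, we have $\Psi(x)\ge\lfloor x\rfloor^2$. As $EY^2=\infty$, (A) fails.

On the other hand, the admissible points are uniformly $o(\sqrt n)$. Those with $x\le n^{1/4}$ give terms at most $2^{-\epsilon n^{1/4}}$. For large $n$, the others have $\tau(x)\le n^{-1/4}$ and $\epsilon m/x\ge8$. Hence $D_n(\epsilon)=O(n^{-2})$, and (B) holds.

**4.** Conditions (A) and (2.3) together do not imply (B), even when $X$ has moments of all orders. Take $r=1$ and $X\ge0$. For $j\ge2$ put

$$x_j=2^{(j!)^2},\qquad N_j=x_j^{j^2},\qquad P(Y=x_j)=x_j^{-j},$$

and let $Y=1$ otherwise. Set $m(n)=jx_j$ on the block $N_j<n\le2N_j$, and $m(n)=n^2$ outside these blocks. All moments of $X$ are finite, and (2.3) holds.

Fix $0<\epsilon\le1/5$. For large $j$ and $n$ in the $j$th block,

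$$EH_n(\epsilon)\le nh_n(x_j/\epsilon)+mT(x_{j+1})\le n\Big(\frac{x_j}{\epsilon n}\Big)^{\epsilon j}+2jx_j^{1-(j+1)^3}\le\frac2{n^2}.$$

Outside the blocks, eventually $H_n(\epsilon)\le nh_n(n/2)=n4^{-n}$. Lemma 2.3 therefore gives (A).

However, for $j\ge1/\epsilon$ the point $x_j$ is admissible throughout the $j$th block, and there

$$D_n(\epsilon)\ge(x_j^{-j})^{\epsilon j}\ge1/N_j.$$

Each such block contributes at least 1 to $\sum D_n(\epsilon)$. So (B) fails, and with it (1.2).
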